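# The Accuracy–Robustness Tradeoff by Relabeling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of *Data Enhancing for Machine Learning*, which bounds the robustness of any binary classifier on relational data in terms of its accuracy. The proof rests on one fact: poisoned tuples, with their labels reversed, form a mixture component of the clean distribution. Correct predictions on poisoned data therefore account for errors on clean data, and the weight of the component gives exactly the known bound. No case analysis of the classifier is needed. We also obtain both NP-hardness results of that paper from one reduction with a fixed learner.

## 1 INTRODUCTION

An accurate classifier may be easy to fool. Tsipras et al. [9] proved that this can be unavoidable when one attribute is a noisy copy of the label and the others can be made to imitate the opposite class. Theorem 1 of [1] (see also [4]) carries the result over to relational data. There the attacker poisons only a fraction of the tuples, and may also flip the noisy copy, which is called the *decisive attribute*.

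**Example 1:** Suppose that the decisive attribute agrees with the label in 80% of clean tuples and in 60% of poisoned ones. In a poisoned tuple, the other attributes look like those of the opposite class.

Take 50 poisoned tuples and reverse their labels. The other attributes now fit the labels, but the decisive attribute disagrees too often. Adding 100 clean tuples in which it agrees restores the clean proportions (Table 1).

| | disagrees | agrees | total |
|---|---|---|---|
| poisoned tuples, relabeled | 30 | 20 | 50 |
| added tuples | 0 | 100 | 100 |
| together | 30 | 120 | 150 |

**Table 1: The decisive attribute versus the label**

A classifier that was right on a poisoned tuple is wrong on its relabeled copy. So its clean error is at least one third of its accuracy on poisoned tuples. □

The example suggests two questions.

*(1) The tradeoff.* The proofs in [1, 9] expand two accuracies in four conditional probabilities of the classifier, and then compare the expansions. Can relabeling replace this calculation?

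*(2) The complexity.* Theorem 2 of [1] states that two data enhancing problems are NP-hard. Its proof builds a tree ensemble from each 3SAT formula. Would a fixed, standard learner suffice?

**Contributions & Organization.** Both answers are yes.

*(1) A proof by relabeling (Section 2.1).* We derive Theorem 1 of [1], in the same model and with the same constant, from one identity between distributions.

*(2) A common reduction (Section 2.2).* We derive both parts of Theorem 2 of [1] from a classical encoding of vertex cover.

Section 3 compares the proofs with earlier ones, and Section 4 concludes. The complete proofs are in Appendices A and B.

## 2 TRADEOFF AND COMPLEXITY

We treat the tradeoff first (Section 2.1), and then the hardness results (Section 2.2).

### 2.1 Accuracy and Robustness

**Preliminaries.** The model is that of [1, Appendix A].

*Datasets.* A tuple is a pair $(x,y)$ with label $y\in\{0,1\}$ and attributes $x=(x_1,z)$. Here $x_1\in\{0,1\}$ is the decisive attribute, and $z$ collects the others. Fix arbitrary distributions $\mathcal P_0,\mathcal P_1$ for $z$, and a number $p\in[1/2,1)$.

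A *clean tuple* has a uniform label $y$. Given $y$, we have $x_1=y$ with probability $p$, and independently $z\sim\mathcal P_y$.

*Attacker model.* An attacker of power $\lambda$ selects a tuple with probability $\lambda$, independently of its contents. It keeps the label, flips $x_1$ with probability $v_d\in[0,1]$, and makes $z$ follow the distribution of the opposite class.

Thus a *poisoned tuple* has a uniform label $y$. Given $y$, we have $x_1=y$ with probability

$$q=(1-v_d)\,p+v_d\,(1-p)=p+v_d-2v_dp,$$

and independently $z\sim\mathcal P_{\neg y}$. The independence conventions are those used in Equations 4–6 of [1].

*Metrics.* A classifier $\mathcal M$ is any measurable map from attributes to labels. Let $\mathsf{acc}$ and $\mathsf{acc}_{\rm poi}$ be the probabilities that $\mathcal M(x)=y$ on a clean and on a poisoned tuple, respectively. The *robustness* of $\mathcal M$ is its accuracy on the attacked data:

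$$\mathsf{rob}=(1-\lambda)\,\mathsf{acc}+\lambda\,\mathsf{acc}_{\rm poi}.\tag{1}$$

**Accuracy vs. robustness.** The main theorem is as follows.

**Theorem 1 ([1]):** *In this model, for every attacker of power $\lambda\in(0,1/2)$ and every classifier with $\mathsf{acc}=1-\eta$, where $\eta\in[0,1]$,*

$$\mathsf{rob}\le(1-\lambda)(1-\eta)+\frac{\lambda\,(p+v_d-2v_dp)\,\eta}{1-p}.$$

□

Three comments are in order. (1) The classifier is arbitrary, so the bound holds after any fine-tuning on enhanced training data. (2) As the accuracy tends to 1, the bound tends to $1-\lambda$. This is the tradeoff asserted in [1]. (3) The statement in [1] also lists $p=1$. The bound then divides by zero and asserts nothing, so we omit that value.

**Proof sketch:** Reverse the label of a poisoned tuple. The result is distributed like a clean tuple, except that $x_1$ disagrees with the label at rate $q$ rather than $1-p$. Dilute such tuples with ones that never disagree, until the rate is $1-p$. This yields the clean distribution, in which the relabeled tuples have weight $(1-p)/q$. Hence $\eta\ge\frac{1-p}{q}\,\mathsf{acc}_{\rm poi}$, and Equation 1 gives the bound. See Appendix A. □

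**Example 2:** The bound is attained for every $\eta\in[0,1-p]$. Let $\mathcal P_y$ be the distribution of $z=(b,u)$, where $b=y$ and $u$ is uniform on $[0,1]$. For $\varepsilon\in[0,1]$, let $\mathcal M$ output $x_1$ if $u<\varepsilon$, and $b$ otherwise.

The bit $b$ is always right on clean tuples and always wrong on poisoned ones. Hence $\eta=\varepsilon(1-p)$ and $\mathsf{acc}_{\rm poi}=\varepsilon q$, which gives equality.

Take $p=0.8$ and $q=0.6$ as in Example 1, and $\lambda=0.4$. As $\varepsilon$ goes from 0 to 1, the accuracy falls from 1 to 0.8 and the robustness rises from 0.6 to 0.72. □

*Remark.* In [1], balanced labels and the exchange of $\mathcal P_0$ and $\mathcal P_1$ are assumed "w.l.o.g." Both are in fact hypotheses of the theorem, and no proof can drop them.

(a) Without the exchange, take $\varepsilon=0$ in Example 2 and an attacker that alters only $x_1$ and $u$. Then $\eta=0$ and $\mathsf{rob}=1>1-\lambda$.

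(b) Without balance, take $\Pr[y=1]=0.9$, $p=1/2$ and $\mathcal M\equiv1$. Then $\mathsf{rob}=0.9$, whereas the bound is $0.9-0.8\lambda$.

### 2.2 Data Enhancing Problems

Datasets are now finite, and $\mathcal M$ comes with a training algorithm. Both decision problems of [1] take as input a schema, $\mathcal M$, training data $\mathcal D_{\rm train}$ and prediction data $\mathcal D_{\rm pred}$.

**Attacks in the training data (DEAAT).**

- *Further input:* A cleaning tool $C$, which proposes a value for each cell, and a bound $B_{\rm train}$.
- *Question:* Can we apply $C$ to some cells of $\mathcal D_{\rm train}$ so that the trained model has accuracy at least $B_{\rm train}$ on $\mathcal D_{\rm pred}$?

For this problem, the robustness defined in [1] coincides with the accuracy.

**Attacks at prediction time (DEAAP).**

- *Further input:* An attack function $\mathcal A$, a version $\mathcal D^-_{\rm pred}$ of $\mathcal D_{\rm pred}$ corrupted by $\mathcal A$, and bounds $B_{\rm inf}$ and $R_{\rm inf}$.
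- *Question:* Can we add tuples to $\mathcal D_{\rm train}$ so that the fine-tuned model has accuracy at least $B_{\rm inf}$ on $\mathcal D_{\rm pred}$ and at least $R_{\rm inf}$ on $\mathcal D^-_{\rm pred}$?

**Theorem 2 (cf. [1]):** *DEAAT and DEAAP are NP-hard, even for one fixed linear-time learner.* □

**Proof sketch:** Given a graph, use one Boolean attribute per vertex. Test on one negative tuple per vertex and one positive tuple per edge. The disjunction of a set $S$ of attributes errs once for each vertex of $S$ and once for each edge that $S$ misses. The least number of errors is therefore the size of a minimum vertex cover. Editing or adding one training tuple makes the standard disjunction learner output any desired $S$. See Appendix B. □

## 3 RELATED WORK

*Earlier proofs.* The closest works are [1] and Theorem 2.1 of Tsipras et al. [9]. The two kinds of attributes, and the attack that imitates the opposite class, are due to [9]. Their bound is the case of Equation 3 below with $v_d=0$ and Gaussian $\mathcal P_0,\mathcal P_1$.

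The proof in [1] follows the method of [9]. It introduces four conditional probabilities of the classifier and tracks how the attack permutes them. It then expands both accuracies, regroups the expansions into two auxiliary quantities, and enlarges one coefficient so that the two expressions can be compared.

*Other bounds.* Dohmatob [3] derives limits on robustness from concentration of measure, under geometric assumptions on the data. Pydi and Jog [8] characterize the optimal adversarial risk by optimal transport. Liu [7] gives a quantum analogue of the bound of [9], and notes that exchanging the two classes exactly turns accuracy into error. That observation corresponds to the case $c=1$ of our argument.

*Techniques.* Hiding one labeled distribution inside another is a familiar device in lower bounds for learning with noise, notably those of Kearns and Li [6]. It is the mixture form of a bound on a likelihood ratio. In Theorem 2, the learner is the dual of Valiant's elimination algorithm [10]. The vertex and edge tuples go back to the hardness of minimizing disagreements, due to Angluin and Laird [2]. We only adapt them to data enhancing.

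Our proof of Theorem 1 departs from those of [1, 9] in three respects.

1. Its main step concerns only the data. The classifier enters once, through the event that it errs.
2. It uses no conditional probabilities of the classifier, no expansion of either accuracy, and no regrouping.
3. It explains the constant: $(1-p)/q$ is the weight of the relabeled poisoned tuples in the clean data.

## 4 CONCLUSION

The tradeoff of [1] holds because clean data contains a fixed share of relabeled poisoned data. This fact alone gives the sharp constant. The two hardness results already arise when learning a disjunction.

A topic for further work is to estimate this share for attacks used in practice, since any positive lower bound on it gives an inequality of the same form.

## A PROOF OF THEOREM 1

**Proof:** For $r\in[0,1]$, let $H_r$ be the distribution of a tuple with uniform label $y$ in which, given $y$, we have $x_1\ne y$ with probability $r$ and independently $z\sim\mathcal P_y$. Clean tuples follow $H_{1-p}$.

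If $(x,y)$ is poisoned, then $(x,\neg y)$ follows $H_q$. Indeed, the new label $\neg y$ is uniform, $x_1$ differs from it with probability $q$, and independently $z\sim\mathcal P_{\neg y}$. Hence the error probability of $\mathcal M$ under $H_q$ is $\mathsf{acc}_{\rm poi}$.

Since $q$ lies between $1-p$ and $p$, the number $c=(1-p)/q$ is in $(0,1]$. Mixing the distributions $H_r$ just averages their rates $r$, so

$$H_{1-p}=c\,H_q+(1-c)\,H_0.\tag{2}$$

Evaluate both sides on the event that $\mathcal M$ errs, and drop the nonnegative last term:

$$\eta\ \ge\ \frac{1-p}{q}\,\mathsf{acc}_{\rm poi}.\tag{3}$$

Substituting $\mathsf{acc}_{\rm poi}\le q\eta/(1-p)$ into Equation 1 proves the theorem. □

## B PROOF OF THEOREM 2

**Proof:** Given a graph $(V,E)$ with $E\ne\emptyset$ and an integer $0\le K\le|V|$, it is NP-complete to decide whether some set of at most $K$ vertices meets every edge [5]. We reduce this problem to both DEAAT and DEAAP. Put $N=|V|+|E|\ge3$.

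*(1) Schema.* There is one Boolean attribute per vertex, so an attribute vector is a set $X\subseteq V$.

*(2) Model.* The learner starts with the set $S$ of all attributes, and deletes those that occur in a training tuple with label 0. It outputs $\mathcal M_S$, where $\mathcal M_S(X)=1$ iff $X\cap S\ne\emptyset$. Continuing this process on added tuples gives the same result as retraining.

*(3) Datasets.* Let $\mathcal D_{\rm train}=\{(\emptyset,0)\}$ and

$$T=\{(\{u\},0):u\in V\}\ \cup\ \{(e,1):e\in E\}.$$

The number of errors of $\mathcal M_S$ on the $N$ tuples of $T$ is

$$|S|+|\{e\in E:e\cap S=\emptyset\}|.\tag{4}$$

*(4) Remaining inputs.* As in [1], both $C$ and $\mathcal A$ flip the Boolean attribute values to which they are applied.

- For DEAAT, take $\mathcal D_{\rm pred}=T$ and $B_{\rm train}=1-K/N$.
- For DEAAP, take $\mathcal D^-_{\rm pred}=T$, $R_{\rm inf}=1-K/N$ and $B_{\rm inf}=0$. Obtain $\mathcal D_{\rm pred}$ from $T$ by replacing one tuple $(\{u\},0)$ with $(\emptyset,0)$. Then $\mathcal A$ produces $T$ by corrupting a fraction $1/N<1/2$ of the tuples.

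The construction takes polynomial time. Each instance asks whether the learner can be made to err at most $K$ times on $T$. We show that this is possible iff there is a vertex cover of size at most $K$.

($\Rightarrow$) Whatever perturbations are made, the learner outputs some $\mathcal M_S$. Add to $S$ one endpoint of each edge that it misses. By Equation 4, the result is a vertex cover of size at most $K$.

($\Leftarrow$) Let $S$ be a vertex cover with $|S|\le K$. Flipping the attributes in $V\setminus S$ turns $(\emptyset,0)$ into $(V\setminus S,0)$. For DEAAT, make this change with $C$. For DEAAP, generate this tuple with $\mathcal A$ and add it. In both cases the learner outputs $\mathcal M_S$, which makes $|S|\le K$ errors by Equation 4. □
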